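# Sparsity Overhead of Decentralized Bi-Level Pruning under the Pure PL Condition: Upper and Lower Bounds for Block Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Model pruning is a main application of decentralized bi-level optimization with a Polyak–Łojasiewicz (PL) lower level, but the existing stationarity guarantees say nothing about the mask that is found. We bound the quality of the mask itself, without assuming convexity. Let the loss be $L$-smooth, and $L_1$-smooth in each block of weights. Let the lower level be $\mu$-PL on every mask that contains an unknown mask of $s$ blocks, called the ticket. Write $\kappa=L/\mu$ and $\kappa_1=L_1/\mu$.

Suppose first that the ticket attains the minimum loss, that this minimum is known, and that values and gradients are exact. Then a single-loop randomized algorithm reaches relative accuracy $\epsilon$ with at most about $\kappa(1-\epsilon^{\kappa_1/\kappa})s$ blocks in expectation. For $\kappa\ge4$, integer $L/L_1$, unrestricted block sizes and large $s$, beating this bound by more than a factor of four takes exponentially many queries. The optimal overhead in this setting is therefore $\Theta(\min\{\kappa,\kappa_1\log(1/\epsilon)\})$.

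For an arbitrary ticket and stochastic gradients, a second single-loop algorithm matches the ticket's loss to accuracy $\epsilon$ in expectation. It uses $(1+O(\eta))\kappa s$ blocks and $O(\kappa\eta^{-1}\log(1/\epsilon))$ iterations, with linear speedup in the number of workers.

## 1. Introduction

We study the decentralized bi-level pruning problem

$$
\min_{x\in\{0,1\}^d,\ \|x\|_0\le s}\ \ell(x\odot y^*(x))
\qquad s.t.\quad y^*(x)\in\arg\min_y\ \ell(x\odot y),
\qquad \ell=\frac1K\sum_{k=1}^K\ell^{(k)}. \tag{1}
$$

The weights $y$ are divided into $d$ blocks, such as single weights, neurons or channels. The mask $x$ switches blocks on and off. Worker $k$ holds $\ell^{(k)}$ and communicates only with its neighbors.

Zhang et al. (2026) developed a single-loop decentralized first-order method for bi-level problems with a nonconvex PL lower level. Their method needs no artificial strong convexity, and they applied it to the pruning formulation of Zhang et al. (2022). Their theorem bounds the hypergradient, which does not measure the quality of a mask. Indeed, if $x$ is relaxed to $(0,1)^d$, then $x\odot y$ ranges over all weights. The hyper-objective is then constant and every $x$ is stationary.

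A useful guarantee must compare the output with the best small mask. Since Eq. (1) is intractable in general, we allow a larger mask and call the ratio of the two sizes the *sparsity overhead*.

**Challenges in algorithm design: the best accuracy-independent overheads rely on strong convexity.** Greedy selection has overhead $\kappa_1\ln(1/\epsilon)$, which diverges as $\epsilon\to0$. Axiotis and Sviridenko (2020; 2022) removed the logarithm by adding an adaptive quadratic regularizer. Their analysis uses restricted strong convexity (RSC) to control the distance to the target weights. Under PL, distant weights can have the same loss. *Does PL alone allow an overhead that is linear in the condition number and independent of the accuracy?*

**Challenges in convergence analysis: the relevant condition number is unknown.** For scalar blocks under RSC, overhead $O(\kappa_1)$ is attainable at every accuracy. Redundant models can have $\kappa\gg\kappa_1$. *Which of these two numbers governs pruning under PL?*

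We show that both matter, through the function

$$
\Gamma(\epsilon)=\kappa\left(1-\epsilon^{\kappa_1/\kappa}\right),\qquad
1-\tfrac1e\ \le\ \frac{\Gamma(\epsilon)}{\min\{\kappa,\ \kappa_1\ln(1/\epsilon)\}}\ \le\ 1. \tag{2}
$$

**Contributions in algorithm design.** We give two single-loop algorithms. Neither adds a regularizer, and both need PL only on masks that contain the ticket.

- Algorithm 1 attains expected overhead $(1+o(1))\Gamma(\epsilon)$ as $s\to\infty$. It needs exact values and gradients, and a ticket that attains the known minimum loss.
- Algorithm 2 attains overhead $(1+O(\eta))\kappa$ for any ticket, from stochastic gradients alone. For fixed $\eta$, its iteration count has the same order as that of dense gradient descent under PL.

**Contributions in convergence analysis.** We prove an unconditional query lower bound in the setting of Algorithm 1. For $\kappa\ge4$, integer $L/L_1$ and large blocks, it matches $\Gamma(\epsilon)$ within a factor of four as $s\to\infty$. The factor tends to one when $\kappa_1\ln(1/\epsilon)/\kappa\to0$. In particular, block pruning under PL admits no overhead bound that depends on $\kappa_1$ alone.

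## 2. Related Work

### 2.1. Bi-level Optimization under the PL Condition

Shen and Chen (2023), Kwon et al. (2024) and Chen et al. (2024) analyzed penalty methods with a PL lower level. Zhang et al. (2026) treated the decentralized stochastic case. These results concern stationarity in a continuous upper-level variable. Ours concern the global value of a binary variable, in the case where both levels share one loss.

### 2.2. Sparse Optimization and Covering

The table lists the closest guarantees. The earlier ones are stated for scalar blocks.

| Method | Assumption | Overhead |
|---|---|---|
| Greedy (Shalev-Shwartz et al., 2010; Elenberg et al., 2018) | RSC; the proof extends to PL | $\kappa_1\ln(1/\epsilon)$ |
| Hard thresholding (Jain et al., 2014) | RSC | $O(\kappa^2)$ |
| Axiotis and Sviridenko (2020) | RSC | $O(\kappa_1)$ |
| Axiotis and Sviridenko (2022), single loop | RSC | $O(\kappa)$ |
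| Theorem 4.5 | PL, ticket attains the minimum | about $\Gamma(\epsilon)$ |
| Theorem 4.7 | PL, any ticket, stochastic gradients | $(1+O(\eta))\kappa$ |

Peste et al. (2021) analyzed nonconvex hard thresholding under a concentrated PL condition, with overhead quadratic in the condition number. Lin et al. (2026) ruled out sublinear powers of the condition number for least squares, assuming a Small-Set Expansion hypothesis.

Several of our ideas come from approximation algorithms.

- Raising scores until they become tight is the primal-dual method of Bar-Yehuda and Even (1981), extended to submodular cover by Fujito (1999).
- Counting how often a random choice hits the optimum appears in Pitt (1985) and in Axiotis and Sviridenko (2020).
- Saket and Sviridenko (2012) obtained a ratio shaped like Eq. (2) for explicit set cover, by rounding a linear program.
- Hiding a random subset from an oracle follows Feige et al. (2011). Harshaw et al. (2019) used this method for weakly submodular set functions.

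## 3. Algorithm Design

### 3.1. Problem Reformulation

Identify a mask with a set $S\subseteq[d]$, and let $\mathcal Y_S$ be the space of weights that vanish outside $S$. The upper-level objective of Eq. (1) is

$$
\mathcal L(S)=\inf_{y\in\mathcal Y_S}\ell(y).
$$

We compare the output with an unknown mask $Z$, the *ticket*, where $|Z|\le s$ and $s\ge1$. The ticket is *winning* if $\mathcal L(Z)=\inf\ell$. In that case we assume that this value is known and normalize it to zero.

**Terminology.** For a vector $v$, we write $v_S$ for its projection onto $\mathcal Y_S$ and $v_j$ for $v_{\{j\}}$. We set $\nabla_S\ell=(\nabla\ell)_S$ and $a_+=\max\{a,0\}$. A *network average* sums the workers' vectors along a breadth-first spanning tree and sends the mean back. The root also makes all random choices and breaks all ties, so the workers always hold the same mask and weights.

### 3.2. Our Algorithms

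Both algorithms start from the empty mask and only add blocks.

---

**Algorithm 1** Shaved gradient sampling

**Input:** $\epsilon,\eta\in(0,1)$. Set $S=\emptyset$, $y=0$, $\tau=\epsilon\,\ell(0)$ and $q=L_1/L$. Repeat:

1. Compute $\delta=\ell(y)$ and $g=\nabla\ell(y)$ by a network average. If $\delta\le\tau$, return $(S,y)$.
2. *Train.* If $\|g_S\|^2>2\eta\mu\delta$, set $y\leftarrow y-g_S/L$ and go to Step 1.
3. Let $w_j=\|g_j\|^2$ for $j\notin S$ and $w_j=0$ for $j\in S$.
   - *Finish.* If some $w_j\ge2L_1(\delta-\tau)$, choose that $j$.
   - *Sample.* Otherwise let $b=1-(\tau/\delta)^q$ and find $\vartheta>0$ with $\sum_j(w_j-\vartheta)_+=b\|w\|_1$. Draw $j$ with probability $\pi_j=(w_j-\vartheta)_+/(b\|w\|_1)$.
4. Set $S\leftarrow S\cup\{j\}$ and $y\leftarrow y-g_j/L_1$.

---

**Algorithm 2** Stochastic score accumulation

**Input:** budget $N\ge1$, batch size $B$, horizon $T$, weights $\alpha_t>0$. Set $S_0=\emptyset$, $y_0=0$ and all scores $p_j=0$. For $t=0,\dots,T-1$:

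1. Each worker averages $B$ stochastic gradients at $y_t$. Let $v_t$ be the network average.
2. Let $a_t$ be the smallest $a\in(0,\alpha_t]$ for which at least $N$ blocks satisfy $p_j+a\|v_{t,j}\|^2\ge1$. If there is none, let $a_t=\alpha_t$.
3. Set $p_j\leftarrow p_j+a_t\|v_{t,j}\|^2$ for all $j$. Form $S_{t+1}$ by adding to $S_t$ the blocks with $p_j\ge1$, largest scores first, up to a total size of $N$.
4. Set $y_{t+1}=y_t-v_{t,S_{t+1}}/L$. If $|S_{t+1}|=N$, stop.

Return the last mask.

---

### 3.3. Key Innovations in Algorithms 1 and 2

Adding a block can help in two ways. It can lower the loss, or it can belong to the ticket. Greedy selection pursues the first, and sampling in proportion to squared gradients pursues the second. Algorithm 1 interpolates between these rules, which are its limits as $b\to0$ and $b\to1$. It does not need to know $s$.

Algorithm 2 replaces sampling with accumulated squared gradients. It can admit many blocks in one iteration, so its iteration count is independent of $s$ and $d$. Its weights use the constant learning rate $1/L$.

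## 4. Convergence Analysis

### 4.1. Assumptions

**Assumption 4.1.** The loss $\ell$ is differentiable and bounded below. For all $y$ and $h$,
$$\ell(y+h)\le\ell(y)+\langle\nabla\ell(y),h\rangle+\tfrac L2\|h\|^2.$$
When $h$ is supported on one block, the same holds with a constant $L_1\in(0,L]$.

**Assumption 4.2.** There is $\mu\in(0,L]$ such that, for every mask $U\supseteq Z$ and every $y\in\mathcal Y_U$,
$$\|\nabla_U\ell(y)\|^2\ge2\mu\,(\ell(y)-\mathcal L(Z)).$$

**Assumption 4.3.** Each worker's stochastic gradients are unbiased, have variance at most $\sigma^2$, and use fresh independent samples.

**Assumption 4.4.** The mixing matrix $W$ is symmetric, doubly stochastic and supported on the graph. Its second largest absolute eigenvalue is $\lambda<1$.

Since $\mathcal L(U)\le\mathcal L(Z)$, Assumption 4.2 holds whenever the lower level is $\mu$-PL on the masks containing $Z$. Other masks may have spurious local minima. We assume no bound on data heterogeneity.

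For a nonconvex example, take $\ell(y)=\frac12\|\psi(Xy)-\psi(Xy^\circ)\|^2$ with $y^\circ\in\mathcal Y_Z$. Here $\psi$ acts entrywise, $0<c\le\psi'\le1$, and $\psi''$ is continuous with compact support. For $y\in\mathcal Y_U$, the vector $r=X(y-y^\circ)$ lies in the range of the column submatrix $X_U$. Moreover $\nabla_U\ell=X_U^\top u$ with $\langle u,r\rangle\ge c^2\|r\|^2$, and $\|r\|^2\ge2\ell(y)$. So Assumption 4.2 holds with $\mu=c^4\varsigma^2$, where $\varsigma$ is the smallest *nonzero* singular value among the matrices $X_U$. Collinear features are allowed.

### 4.2. Sparsity and Convergence Rate

**Theorem 4.5 (upper bound).** *Suppose Assumptions 4.1 and 4.2 hold, $\mathcal L(Z)=\inf\ell=0$, and values and gradients are exact. Algorithm 1 always returns $y\in\mathcal Y_S$ with $\ell(y)\le\epsilon\,\ell(0)$, after at most $|S|+\lceil\frac\kappa\eta\ln\frac1\epsilon\rceil$ updates. Moreover,*
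$$
\mathbb E|S|\ \le\ 1+\frac{s+1}{1-\eta}\ \kappa\left(1-\epsilon^{\kappa_1/\kappa}\right).
$$

**Theorem 4.6 (lower bound).** *Fix $\kappa\ge4$, integers $s\ge m\ge1$, $\epsilon\in(0,1)$ and $\eta\in(0,\frac14]$. Let $\beta=\min\{1-\epsilon^{1/m},\frac12\}$. Consider any randomized algorithm that makes at most $Q$ exact value and gradient queries, at arbitrary points, and outputs a mask $S$.*

*There is a convex loss with at most $\kappa s$ blocks, each of dimension at most $(\kappa s)^{m-1}$, that has a winning ticket of size $s$ and satisfies Assumptions 4.1 and 4.2 with $L/\mu=\kappa$ and $L/L_1=m$, on which*
$$
\Pr\Big[\,|S|\le(1-\eta)^2\beta(1-\beta)\kappa s-m-1\ \text{ and }\ \mathcal L(S)\le\epsilon\,\ell(0)\Big]
\le(Q+1)(\kappa s)^{m-1}e^{-\eta^2s/2}.
$$

**Theorem 4.7 (any ticket, stochastic gradients).** *Suppose Assumptions 4.1–4.4 hold. Let $\epsilon\in(0,1)$, $\eta\in(0,\frac14)$ and $\gamma=\eta/\kappa$, and let $\Delta>0$ satisfy $\Delta\ge\ell(0)-\inf\ell$. Run Algorithm 2 with*
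$$
\alpha_t=\frac{\eta s}{2L\Delta}(1-\gamma)^{-t},\qquad
T=\Big\lceil\frac\kappa\eta\ln\Big(1+\frac4\epsilon\Big)\Big\rceil,\qquad
B\ge\frac{4\sigma^2(\gamma T+1+\ln T)}{K\eta\mu\,\epsilon\Delta}.
$$
*Its output satisfies $|S|\le N$ and*
$$
\mathbb E[\mathcal L(S)]-\mathcal L(Z)\le\Big(1-\frac{(1-4\eta)N}{\kappa s}\Big)_+\big(\ell(0)-\mathcal L(Z)\big)+\epsilon\Delta .
$$
*In particular, $\mathbb E[\mathcal L(S)]\le\mathcal L(Z)+\epsilon\Delta$ once $N\ge\kappa s/(1-4\eta)$. The numbers of samples per worker and of communication rounds are, respectively,*
$$
\tilde O\Big(\frac\kappa\eta+\frac{\kappa\sigma^2}{K\eta^2\mu\,\epsilon\Delta}\Big)
\qquad\text{and}\qquad
O\Big(\frac{T\log(2K)}{\sqrt{1-\lambda}}\Big).
$$

*Remark 4.8 (optimal overhead).* Fix $\kappa\ge4$, $m$ and $\epsilon$, take $\eta=s^{-1/3}$, and let $s\to\infty$. Consider algorithms that always reach relative accuracy $\epsilon$ with polynomially many queries. By Theorems 4.5 and 4.6, their best worst-case expected overhead lies asymptotically between $\beta(1-\beta)\kappa$ and $\Gamma(\epsilon)$. The ratio of these bounds is at least $\frac14$, and it equals $\epsilon^{1/m}$ when $\epsilon^{1/m}\ge\frac12$.

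*Remark 4.9 (set cover).* Let sets $E_1,\dots,E_d$ cover $n$ elements, each element lying in at most $f$ sets. The loss
$$\ell(y)=\tfrac12\sum_e\Big(1-\sum_{j:\,e\in E_j}y_{j,e}\Big)^2$$
has $L=f$ and $L_1=1$, and it is $1$-PL on every mask. The value $2\mathcal L(S)$ counts the uncovered elements. Approximating set cover within a constant below $f$ is Unique-Games-hard (Khot and Regev, 2008). Approximating it within $(1-\eta)\ln n$ is NP-hard (Dinur and Steurer, 2014). Thus, for $\kappa_1=1$, the leading constants in both limits of Eq. (2) are computationally hard to improve.

*Remark 4.10 (PL on each worker only).* An average of PL functions need not be PL. Suppose only that each $\ell^{(k)}$ satisfies the hypotheses of Theorem 4.5 with a common ticket. Give each worker private weights, and merge the $K$ copies of block $j$ into one block. Then $\sum_k\ell^{(k)}(y^{(k)})$ satisfies the same hypotheses with the same constants. Theorem 4.5 therefore gives a shared mask whose size bound is independent of $K$.

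*Remark 4.11 (restricted constants).* The proof of Theorem 4.7 uses smoothness only on masks of size at most $N$, and Assumption 4.2 only on masks of size at most $N+s$. The theorem bounds the bi-level objective $\mathcal L(S)$. If the lower level is also PL on $S$, ordinary stochastic gradient descent then finds weights that approach this value.

### 4.3. Key Innovations in Convergence Analysis

**One inequality for both kinds of progress.** The following lemma bounds each squared gradient by a sampling probability plus an expected decrease in loss.

**Lemma 4.12.** *Let $w\ge0$ be nonzero and $b\in(0,1)$. Define $\vartheta$ and $\pi$ as in Algorithm 1, and let $M=\sum_j\pi_jw_j$. Then for every $j$,*
$$w_j\le b\|w\|_1\pi_j+(1-b)M.$$

**A product potential.** We track
$$
P=\big(|Z\setminus S|+1\big)\,b(\ell(y)),\qquad
b(\delta)=\begin{cases}1-(\tau/\delta)^q,&\delta>\tau,\\ 0,&\delta\le\tau.\end{cases} \tag{3}
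$$
The two terms of Lemma 4.12 correspond to the decreases of the two factors. The potential contains no distance to a minimizer, which is why PL suffices.

**Smooth hard instances.** We hide the ticket in a convex cone and take the loss to be a squared projection onto that cone. Both smoothness constants are then independent of the ticket.

## 5. Conclusions

The PL condition gives global guarantees for decentralized bi-level pruning without convexity or regularization. For block masks with a winning ticket, in the parameter range of Theorem 4.6, the optimal overhead is $\kappa(1-\epsilon^{\kappa_1/\kappa})$ up to a factor of four.

Closing that factor and extending the lower bound to scalar blocks remain open. We also do not verify Assumption 4.2 for deep networks. It fails when the origin is a stationary point with loss above the ticket's, in which case the mask should be applied to updates from a nonzero initialization.

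## A. Appendix

### A.1. Proof Sketch

**Step 1:** Appendix A.2 proves the basic estimates and Lemma 4.12.

**Step 2:** Appendix A.3 shows that each sampled block lowers the potential in Eq. (3) by at least $(1-\eta)/\kappa$ in expectation.

**Step 3:** Appendix A.4 constructs losses that, at any fixed query, almost always agree with one loss independent of the ticket.

**Step 4:** Appendix A.5 bounds the scores of the ticket from below by PL, and the scores of the output from above by smoothness.

### A.2. Fundamental Lemmas

**Lemma A.1.** *Suppose Assumption 4.1 holds, and let $g=\nabla\ell(y)$. For any mask $S$, vector $e$ and block $j$,*
$$
\ell\big(y-\tfrac1L(g+e)_S\big)\le\ell(y)-\frac{\|g_S\|^2}{2L}+\frac{\|e_S\|^2}{2L},
\qquad
\ell\big(y-\tfrac1{L_1}g_j\big)\le\ell(y)-\frac{\|g_j\|^2}{2L_1}.
$$
*If $y\in\mathcal Y_S$, then $\|g_S\|^2\le2L(\ell(y)-\mathcal L(S))$.*

*Proof.* The first two bounds follow by substituting the steps into Assumption 4.1. For the last, take $e=0$ and note that $y-g_S/L\in\mathcal Y_S$. ∎

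**Lemma A.2.** *Under Assumption 4.4, a network average takes at most $2D$ rounds, where $D=\lceil\ln(2K)/\sqrt{1-\lambda}\rceil$.*

*Proof.* It suffices to show that the diameter is at most $D$. We use the argument of Chung et al. (1994). If $\lambda=0$, the graph is complete. Otherwise let $C_D$ be the Chebyshev polynomial of degree $D$. Since $\operatorname{arccosh}(1/\lambda)\ge\sqrt{1-\lambda}$, we have $C_D(1/\lambda)>K$. Thus $C_D(W/\lambda)/C_D(1/\lambda)$ differs from $\mathbf 1\mathbf 1^\top/K$ by less than $1/K$ in operator norm. All entries of this degree-$D$ polynomial in $W$ are therefore positive. ∎

*Proof of Lemma 4.12.* Let $J=\{j:w_j>\vartheta\}$ and $w(J)=\sum_{j\in J}w_j$. By the definition of $\vartheta$,
$$|J|\vartheta=w(J)-b\|w\|_1\le(1-b)\,w(J).$$
The distribution $\pi$ is supported on $J$ and increases with $w_j$. Chebyshev's sum inequality therefore gives $M\ge w(J)/|J|$, so $\vartheta\le(1-b)M$. The claim follows from $w_j\le(w_j-\vartheta)_++\vartheta$. ∎

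### A.3. Proof of Theorem 4.5

If $\ell(0)=0$, the algorithm returns at once. Assume $\ell(0)>0$.

**The algorithm is well defined.** Whenever Step 3 is reached, Assumption 4.2 with $U=S\cup Z$ gives
$$
\sum_{j\in Z\setminus S}w_j\ \ge\ 2\mu\delta-\|g_S\|^2\ \ge\ 2(1-\eta)\mu\delta\ >\ 0. \tag{4}
$$
Hence $w\neq0$. Since $b\in(0,1)$, the threshold $\vartheta$ exists.

**Number of updates.** By Lemma A.1, no update increases the loss, and a training step multiplies it by at most $1-\eta/\kappa$. So there are at most $\lceil\frac\kappa\eta\ln\frac1\epsilon\rceil$ training steps. Every other update adds a new block. A finishing step gives $\ell(y)\le\tau$, so it occurs at most once.

**Decrease of the potential.** Neither factor of $P$ ever increases. Consider a sampling step. Write $r=|Z\setminus S|$ and $b=b(\delta)$, and use primes for values after the step.

Let $j$ be the sampled block and $z=w_j/(2L_1\delta)$. Lemma A.1 gives $\delta'\le(1-z)\delta$. The finishing test failed, so $(1-z)\delta>\tau$. Using $(1-z)^{-q}\ge1+qz$ and $q=L_1/L$, we get
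$$
b'\le1-(1-b)(1-z)^{-q}\le b-(1-b)\frac{w_j}{2L\delta}.
$$
Let $I$ be the indicator of $j\in Z$. Then
$$
P-P'=Ib+(r+1-I)(b-b')\ \ge\ Ib+r(1-b)\frac{w_j}{2L\delta}.
$$

Lemma A.1 with the full mask gives $\|w\|_1\le\|g\|^2\le2L\delta$, because $\inf\ell=0$. We take the conditional expectation, then sum Lemma 4.12 over $Z\setminus S$ and apply Eq. (4):
$$
\mathbb E[P-P']\ \ge\ \frac{b\|w\|_1\sum_{j\in Z\setminus S}\pi_j+r(1-b)M}{2L\delta}
\ \ge\ \frac{\sum_{j\in Z\setminus S}w_j}{2L\delta}\ \ge\ \frac{1-\eta}{\kappa}.
$$

The potential is nonnegative and starts at no more than $(s+1)(1-\epsilon^q)$. The number of steps is deterministically bounded, so we may sum the conditional expectations. The expected number of sampling steps is thus at most $\frac{\kappa}{1-\eta}(s+1)(1-\epsilon^q)$. Adding the finishing step and using $q=\kappa_1/\kappa$ completes the proof. ∎

### A.4. Proof of Theorem 4.6

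All workers hold the same loss, and $Q$ counts their queries in total.

**Construction.** Let $d=\lfloor(1-\beta)(1-\eta)^2\kappa s\rfloor$. The parameter ranges give $s\le d\le\kappa s$. Let $\mathcal E$ be the family of $m$-element subsets of $[d]$. Block $j$ has one coordinate $y_{j,e}$ for each $e\in\mathcal E$ that contains $j$. Define
$$(Hy)_e=\sum_{j\in e}y_{j,e}.$$
Then $\|Hh\|^2\le m\|h\|^2$ for all $h$, and $\|Hh\|=\|h\|$ when $h$ is supported on one block.

For $u\in\mathbb R^{\mathcal E}$ and an $(m-1)$-element set $F$, define the *fiber* $u^F\in\mathbb R^d$ by $u^F_j=u_{F\cup\{j\}}$ for $j\notin F$ and $u^F_j=0$ for $j\in F$. Let $\bar u^F$ be the mean of its $d$ entries. For $|Z|=s$, define the closed convex cones
$$
\mathcal C_0=\big\{u\ge0:\ (1-\beta)u^F_j\le\bar u^F\ \ \forall F,j\big\},
$$
$$
\mathcal C_Z=\Big\{u\in\mathcal C_0:\ \frac1s\sum_{j\in Z}u^F_j\ge(1-\eta)\bar u^F\ \ \forall F\Big\}.
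$$
With $\Pi$ denoting Euclidean projection, set
$$
\ell_Z(y)=\tfrac12\big\|\Pi_{\mathcal C_Z}(\mathbf 1-Hy)\big\|^2
=\max_{u\in\mathcal C_Z}\Big\{\langle\mathbf 1-Hy,u\rangle-\tfrac12\|u\|^2\Big\}. \tag{5}
$$
Define $\ell_0$ in the same way from $\mathcal C_0$.

**Smoothness.** For a closed convex cone $\mathcal C$, the function $R\mapsto\frac12\|\Pi_{\mathcal C}R\|^2$ is convex and has the $1$-Lipschitz gradient $\Pi_{\mathcal C}R$. So $\ell_Z$ is convex and satisfies Assumption 4.1 with $L=m$ and $L_1=1$.

**The PL inequality.** Fix any $y$ and let $u=\Pi_{\mathcal C_Z}(\mathbf 1-Hy)$, so that $\nabla\ell_Z(y)=-H^\top u$. By Cauchy–Schwarz and the definition of $\mathcal C_Z$,
$$
\|\nabla_Z\ell_Z(y)\|^2=\sum_F\sum_{j\in Z}(u^F_j)^2\ \ge\ s(1-\eta)^2\sum_F(\bar u^F)^2.
$$
The definition of $\mathcal C_0$ gives $\|u^F\|^2\le d(\bar u^F)^2/(1-\beta)$. Each $e\in\mathcal E$ appears in $m$ fibers, so $\sum_F\|u^F\|^2=m\|u\|^2=2m\,\ell_Z(y)$. Therefore
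$$
\|\nabla_Z\ell_Z(y)\|^2\ \ge\ \frac{s(1-\eta)^2(1-\beta)}{d}\,2m\,\ell_Z(y)\ \ge\ \frac{2m}\kappa\,\ell_Z(y).
$$
By Lemma A.1, gradient descent on $\mathcal Y_Z$ drives $\ell_Z$ to zero. Hence $Z$ is a winning ticket, and Assumption 4.2 holds with $\mu=m/\kappa$.

**Hiding the ticket.** We use Hoeffding's (1963) inequality for sampling without replacement. It states that the mean of $s$ samples from numbers in $[0,R]$ falls more than $t$ below the population mean with probability at most $e^{-2st^2/R^2}$.

Fix $u\in\mathcal C_0$ and draw $Z$ uniformly among the $s$-element subsets of $[d]$. The entries of $u^F$ lie in $[0,2\bar u^F]$, and there are at most $d^{m-1}$ fibers. Hence
$$
\Pr[u\notin\mathcal C_Z]\ \le\ p:=d^{m-1}e^{-\eta^2s/2}. \tag{6}
$$
If $\Pi_{\mathcal C_0}(\mathbf 1-Hy)$ lies in the smaller cone $\mathcal C_Z$, it is also the projection onto $\mathcal C_Z$. In that case $\ell_Z$ and $\ell_0$ have the same value and gradient at $y$.

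**A certificate against small masks.** The size bound in the theorem implies $|S|\le\beta d-m$. For such a mask, let $\chi^S\in\mathbb R^{\mathcal E}$ be the indicator of the sets $e$ that are disjoint from $S$. Each nonzero fiber of $\chi^S$ has $d-|S|-m+1>(1-\beta)d$ ones, so $\chi^S\in\mathcal C_0$.

Suppose also that $\chi^S\in\mathcal C_Z$. For $y\in\mathcal Y_S$ we have $\langle Hy,\chi^S\rangle=0$, so Eq. (5) gives $\ell_Z(y)\ge\frac12\binom{d-|S|}m$. Since $\ell_Z(0)\le\frac12\binom dm$, the loss $\ell_Z$ satisfies
$$
\mathcal L(S)\ \ge\ \tfrac12\binom dm\prod_{i=0}^{m-1}\frac{d-|S|-i}{d-i}\ >\ \tfrac12\binom dm(1-\beta)^m\ \ge\ \epsilon\,\ell_Z(0). \tag{7}
$$

**Conclusion.** Fix the algorithm's random seed and run it on $\ell_0$. Its queries and its output $S$ do not depend on $Z$. Apply Eq. (6) to the projections at the queries, and also to $\chi^S$ if $S$ meets the size bound.

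With probability at least $1-(Q+1)p$, all these vectors lie in $\mathcal C_Z$. By induction on the queries, the run on $\ell_Z$ is then identical to the run on $\ell_0$. Its output either violates the size bound or satisfies Eq. (7). Averaging over the seed yields one $Z$ for which the success probability is at most $(Q+1)p$. ∎

### A.5. Proof of Theorem 4.7

We first argue along a fixed sample path. Let $t^*$ be the last executed iteration and $S=S_{t^*+1}$ the output. All sums run over $0\le t\le t^*$. Define
$$
g_t=\nabla\ell(y_t),\qquad e_t=v_t-g_t,\qquad \delta_t=\ell(y_t)-\mathcal L(S),\qquad \omega=\mathcal L(S)-\mathcal L(Z),
$$
$$
A=\sum_ta_t,\qquad \bar\delta=\frac1A\sum_ta_t\delta_t,\qquad \bar E=\frac1A\sum_ta_t\|e_t\|^2,\qquad \Lambda=\frac1{2L}\sum_t\|e_t\|^2 .
$$
Every iterate lies in $\mathcal Y_S$, so $\delta_t\ge0$. Lemma A.1 also gives $\delta_t\le\delta_0+\Lambda$.

**Scores of the ticket.** By the minimality of $a_t$, fewer than $N$ blocks either lie in $S_t$ or have score above one after iteration $t$. All of them belong to $S_{t+1}$. Thus every block outside $S_{t+1}$ has score at most one at that time. Since the masks are nested,
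$$
\sum_ta_t\|v_{t,Z\setminus S_{t+1}}\|^2\le s. \tag{8}
$$

Apply Assumption 4.2 with $U=S_{t+1}\cup Z$. Bound the part on $S_{t+1}$ by Lemma A.1, and the part on $Z\setminus S_{t+1}$ by Young's inequality:
$$
2\mu(\delta_t+\omega)\le2L(\delta_t-\delta_{t+1})+(1+\eta)\|v_{t,Z\setminus S_{t+1}}\|^2+\tfrac2\eta\|e_t\|^2. \tag{9}
$$
For $1\le t\le t^*$ we have $a_{t-1}=\alpha_{t-1}\ge(1-\gamma)a_t$. Summation by parts therefore gives
$$
2L\sum_ta_t(\delta_t-\delta_{t+1})\le2L\alpha_0\Delta+2L\gamma A\bar\delta=\eta s+2\eta\mu A\bar\delta .
$$
Multiply Eq. (9) by $a_t$, sum over $t$, and use Eq. (8):
$$
\omega+(1-\eta)\bar\delta\ \le\ \frac{(1+2\eta)s}{2\mu A}+\frac{\bar E}{\eta\mu}. \tag{10}
$$

**Case 1: $|S|<N$.** Here $a_t=\alpha_t$ for all $t<T$, so
$$A\ge\frac{s}{2\mu\Delta}(1-\gamma)(e^{\gamma T}-1).$$
We have $(1+2\eta)/(1-\gamma)\le2$ and $e^{\gamma T}-1\ge4/\epsilon$. Hence Eq. (10) gives
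$$\omega\le\frac{\epsilon\Delta}2+\frac{\bar E}{\eta\mu}.$$

**Case 2: $|S|=N$.** Every block of $S$ has score at least one. Lemma A.1 gives $\|g_{t,S}\|^2\le2L\delta_t$, so
$$
N\le\sum_ta_t\|v_{t,S}\|^2\le(1+\eta)A\Big(2L\bar\delta+\frac{\bar E}\eta\Big).
$$
Let $\phi=\min\{1,(1-4\eta)N/(\kappa s)\}$. Since $(1+\eta)(1+2\eta)(1-4\eta)\le1-\eta$, we obtain
$$
\frac{(1+2\eta)s}{2\mu A}\le\frac{1-\eta}{\phi}\Big(\bar\delta+\frac{\bar E}{2\eta L}\Big).
$$
Substituting this into Eq. (10) and multiplying by $\phi$ gives
$$\phi\,\omega\le(1-\phi)\bar\delta+\frac{3\bar E}{2\eta\mu}.$$
Now $\bar\delta\le\delta_0+\Lambda=\ell(0)-\mathcal L(Z)-\omega+\Lambda$. Hence
$$\omega\le(1-\phi)\big(\ell(0)-\mathcal L(Z)\big)+\Lambda+\frac{3\bar E}{2\eta\mu}.$$

Since $\ell(0)\ge\mathcal L(Z)$, both cases imply
$$
\omega\le(1-\phi)\big(\ell(0)-\mathcal L(Z)\big)+\frac{\epsilon\Delta}2+\Lambda+\frac{3\bar E}{2\eta\mu}. \tag{11}
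$$

**Gradient estimation error.** The weights $a_t/A$ are random, but they obey the deterministic bound
$$
\frac{a_t}A\le\frac{\alpha_t}{\alpha_0+\dots+\alpha_t}=\frac\gamma{1-(1-\gamma)^{t+1}}\le\gamma+\frac1{t+1},
$$
where the last step uses $(1-\gamma)^n\le1/(1+n\gamma)$. The event $\{t\le t^*\}$ is determined by earlier samples. Assumption 4.3 therefore gives $\mathbb E[\|e_t\|^2\mathbf 1_{t\le t^*}]\le\sigma^2/(KB)$. Using $1/L=\gamma/(\eta\mu)$ and the choice of $B$,
$$
\mathbb E\Big[\Lambda+\frac{3\bar E}{2\eta\mu}\Big]\le\frac{2\sigma^2(\gamma T+1+\ln T)}{\eta\mu KB}\le\frac{\epsilon\Delta}2 .
$$

Taking expectations in Eq. (11) proves the loss bound. Each worker draws at most $TB$ samples, and the smallest admissible $B$ gives the stated count. Lemma A.2 gives the number of communication rounds. ∎
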